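\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Pn}{\mathbb{P}^n}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\llo}{\underline{\lambda}}
\newcommand{\lup}{\overline{\lambda}}

\title{Computing the largest eigenpair of the signless $p$-Laplacian:\\ a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest eigenpair of the signless graph $p$-Laplacian can be computed by a nonlinear power iteration. Ge and Qin proved that this iteration converges, with monotone lower and upper bounds for the eigenvalue, for every $p>1$ and every positive initial function, when the graph is connected, has at least one edge and has a nonnegative potential. In this paper, we give a short self-contained proof of their theorem. After the substitution $y=f^p$, one step of the iteration is superadditive, by Minkowski's inequality. Markov's elementary argument for stochastic matrices then applies as if the problem were linear. As applications, under the same assumptions, we obtain an explicit linear convergence estimate and recover the Perron--Frobenius type theorem on which the original proof relied.
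\end{abstract}

\noindent\textbf{Key words.} graph $p$-Laplacian, signless Laplacian, power method, superadditive map

\smallskip
\noindent\textbf{MSC codes.} 05C50, 05C22, 47H07

\section{Introduction}
The graph $p$-Laplacian, whose eigenvalues were studied by Amghibech \cite{Amg}, is a nonlinear operator that reduces to the usual graph Laplacian at $p=2$. It is used in spectral clustering \cite{BH}, and the extreme eigenvalues of its signless version bound combinatorial parameters of the graph \cite{BS}. The largest signless eigenvalue also gives a test for excluding subgraphs \cite{GQ}. To use such a test, one needs to compute this eigenvalue with guaranteed error bounds.

In 2025, Ge and Qin \cite{GQ} gave an algorithm for this purpose. Each step produces a positive function and an interval. Their main result \cite[Theorem~4.4]{GQ} says that, on a connected graph with nonnegative potential, the intervals are nested and shrink to the largest eigenvalue, while the functions converge to its positive eigenfunction. Their proof extracts a convergent subsequence, establishes a strict comparison lemma for iterates, and shows by two arguments by contradiction that the subsequential limit is an eigenfunction. This limit is then identified by a Perron--Frobenius type theorem from \cite{GLZ}. The argument gives no rate, and they asked for a proof of linear convergence when $p$ is not an even integer \cite[section~6]{GQ}.

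The algorithm is also covered by older theory. Up to a rescaling of coordinates, it is Boyd's power method \cite{Boyd} for the $\ell^p$ norm of a weighted incidence matrix; see \cite[Theorem~2.1]{GHT} and the references there for the convergence of that method. Nonlinear Perron--Frobenius theory \cite{FGH,Jiang,LN,Lins} treats much larger classes of order-preserving homogeneous maps, by studying limit sets of orbits, the metrics of Hilbert and Thompson, or the derivative at an eigenvector. In particular, linear convergence can be deduced from a theorem of Lins \cite[Theorem~4.7]{Lins} once convergence is known.

In this paper, we prove the theorem of Ge and Qin in full from one inequality. Written in the variables $y_i=f_i^p$, the iteration is given by a homogeneous map $\F$ satisfying
\[
  \F(y+z)\geq \F y+\F z\qquad\text{for all } y,z\geq0 .
\]
We can therefore split an iterate into a multiple of the fixed point and a nonnegative remainder, and follow the two parts separately. The first part stays where it is. The second spreads over the graph and closes a fixed fraction of the gap between the iterate and the fixed ray. No subsequence, strict comparison lemma, projective metric or uniqueness theorem is needed. Compactness is used once, to know that the Rayleigh quotient attains its maximum. Linear convergence and the Perron--Frobenius type theorem are consequences of the proof.

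The ingredients have well-known sources. Contracting the difference between a maximum and a minimum is the classical argument of Markov and Doeblin for stochastic matrices; see \cite{Sen}. Bhaskara and Vijayaraghavan \cite[Lemma~3.6]{BV} analyzed Boyd's method for entrywise positive matrices by exploiting a surplus in a single coordinate, and theirs is the closest earlier argument that we know. The substitution $y=f^p$ was used by Steinberg \cite{Ste} to make the \emph{objective} of the matrix norm problem concave; see also \cite[section~2.2]{OV}. Perron--Frobenius theory for concave maps was developed by Krause \cite{Kra}. Our contribution is to notice that the substitution makes the \emph{iteration} superadditive, for all $p>1$ at once, so that the linear argument can be used directly on any connected graph.

Section~\ref{sec:pre} fixes the notation and recalls two elementary facts. The convergence theorem is proved in section~\ref{sec:main}. Section~\ref{sec:app} contains the two applications, and section~\ref{sec:remark} closes with some remarks and a question.

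\section{Preliminaries}\label{sec:pre}
We follow the notation of \cite{GQ}. Throughout, $G=(V,E,w,\mu,\kappa)$ is a finite simple connected graph on $V=\{1,\ldots,n\}$, $n\geq2$, with edge weights $w_{ij}=w_{ji}>0$, vertex measure $\mu_i>0$ and potential $\kappa_i\geq0$. We write $i\sim j$ for adjacent vertices and $d$ for the combinatorial diameter of $G$. We fix $p>1$ and let $q=p/(p-1)$.

Functions on $V$ are regarded as vectors in $\mathbb{R}^n$, with standard basis $e_1,\ldots,e_n$ and norm $\|f\|=(\sum_i\mu_if_i^2)^{1/2}$. Inequalities, absolute values and powers of vectors are taken entrywise. In particular, $f>0$ means that every entry is positive. We set $\Pn=\{f\in\mathbb{R}^n:f\geq0\}$ and $\Phi_p(t)=|t|^{p-1}\operatorname{sign}(t)$.

\begin{definition}
The signless $p$-Laplacian of $G$, that is, the $p$-Laplacian for the signature $\sigma\equiv-1$, is given by
\[
 (\Delta_pf)_i=\frac1{\mu_i}\Big(\sum_{j\sim i}w_{ij}\Phi_p(f_i+f_j)+\kappa_i\Phi_p(f_i)\Big),\qquad i\in V.
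\]
An eigenpair $(\lambda,f)$ consists of $\lambda\in\mathbb{R}$ and $f\neq0$ with $(\Delta_pf)_i=\lambda\Phi_p(f_i)$ for all $i$. The largest eigenvalue is denoted by $\lmax$.
\end{definition}

\begin{remark}
As noted in \cite{GQ}, the condition $\kappa\geq0$ costs nothing. Adding $c\mu$ to $\kappa$ adds $c$ to every eigenvalue and leaves the eigenfunctions unchanged. The condition $n\geq2$ only excludes a single vertex, where the iteration below is constant or undefined.
\end{remark}

The Rayleigh quotient of $f\neq0$ is
\[
 \mathcal{R}_p(f)=\frac{\sum_{\{i,j\}\in E}w_{ij}|f_i+f_j|^p+\sum_i\kappa_i|f_i|^p}{\sum_i\mu_i|f_i|^p}.
\]
The next two lemmas are standard. We include their proofs to keep the paper self-contained.

\begin{lemma}\label{lem:var}
We have $\lmax=\max_{f\neq0}\mathcal{R}_p(f)>0$. Every maximizer is an eigenfunction for $\lmax$, and some maximizer lies in $\Pn$.
\end{lemma}
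\begin{proof}
The quotient is $C^1$ and invariant under scaling, so it has a maximum, which is positive since $E\neq\emptyset$. At a maximizer $f$, the equation $\nabla\mathcal{R}_p(f)=0$ says that $(\mathcal{R}_p(f),f)$ is an eigenpair. For any eigenpair $(\lambda,g)$, multiplying the $i$-th equation by $\mu_ig_i$ and summing gives $\lambda=\mathcal{R}_p(g)$. Hence the maximum is $\lmax$. Finally, $\mathcal{R}_p(|f|)\geq\mathcal{R}_p(f)$.
\end{proof}

\begin{lemma}[Minkowski's inequality for exponents below one \cite{HLP}]\label{lem:mink}
Let $s>1$ and $c_1,\ldots,c_r\geq0$, and put $N(a)=\big(\sum_lc_la_l^{1/s}\big)^s$. Then $N(a+b)\geq N(a)+N(b)$ for all nonnegative $a,b\in\mathbb{R}^r$.
\end{lemma}
\begin{proof}
Let $\alpha=N(a)$ and $\beta=N(b)$. Since $N$ is nondecreasing, we may assume $\alpha,\beta>0$. The set $\{x\geq0:\sum_lc_lx_l^{1/s}\geq1\}$ is convex and contains $a/\alpha$ and $b/\beta$. So it contains their convex combination $(a+b)/(\alpha+\beta)$, which is the assertion.
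\end{proof}

\section{A convergence proof based on superadditivity}\label{sec:main}
In this section, we rewrite the algorithm of \cite{GQ} as the iteration of a superadditive map and deduce its convergence. Define $\F:\Pn\to\Pn$ by
\[
 \F y=\Big(\frac{\Delta_p(y^{1/p})}{\lmax}\Big)^{q}.
\]
The factor $\lmax$ is only a normalization for the analysis; the algorithm does not use it.

\begin{lemma}\label{lem:F}
Let $y,z\in\Pn$ and $t\geq0$.
\begin{itemize}
\item[(i)] We have $\F(ty)=t\F y$ and $\F(y+z)\geq\F y+\F z$. In particular, $\F$ preserves order, and all these properties pass to the iterates $\F^k$.
\item[(ii)] If $y\neq0$, then $\F^dy>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $N_{ij}(y)=(y_i^{1/p}+y_j^{1/p})^p$. Since $p/q=p-1$, we have
\begin{equation}\label{eq:F}
 (\F y)_i=\bigg(\sum_{j\sim i}\frac{w_{ij}}{\lmax\mu_i}\,N_{ij}(y)^{1/q}+\frac{\kappa_i}{\lmax\mu_i}\,y_i^{1/q}\bigg)^{q}.
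\end{equation}
Homogeneity is clear. By Lemma~\ref{lem:mink} with $s=p$, each $N_{ij}$ is superadditive. By the same lemma with $s=q$, the right side of \eqref{eq:F} is a superadditive nondecreasing function of the numbers $N_{ij}(y)$ and $y_i$. This gives (i).

If $y_j>0$, then \eqref{eq:F} shows that $\F y$ is positive at every neighbor of $j$, and at $j$ itself because $j$ has a neighbor. After $d$ steps all vertices have been reached, which gives (ii).
\end{proof}

Let $f\in\Pn$ be an eigenfunction for $\lmax$ with $\|f\|=1$; one exists by Lemma~\ref{lem:var}. Then $v=f^p$ satisfies $\F v=v$. Hence $v=\F^dv>0$, and so $f>0$.

The algorithm starts from any $f^{(0)}>0$ and computes, for $k\geq0$,
\[
 f^{(k+1)}=\frac{(\Delta_pf^{(k)})^{\frac1{p-1}}}{\big\|(\Delta_pf^{(k)})^{\frac1{p-1}}\big\|},\qquad
 \llo_k=\min_{i\in V}\frac{(\Delta_pf^{(k)})_i}{(f^{(k)}_i)^{p-1}},\qquad
 \lup_k=\max_{i\in V}\frac{(\Delta_pf^{(k)})_i}{(f^{(k)}_i)^{p-1}}.
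\]
All $f^{(k)}$ are positive, since $\Delta_p$ maps positive functions to positive functions.

\begin{theorem}[Ge and Qin {\cite[Theorem~4.4]{GQ}}]\label{thm:main}
Let $G$ be connected with $n\geq2$ and $\kappa\geq0$, let $p>1$, and let $f^{(0)}>0$. Then
\begin{itemize}
\item[(i)] $\llo_k\leq\llo_{k+1}$ and $\lup_{k+1}\leq\lup_k$ for all $k\geq0$;
\item[(ii)] $\llo_k\leq\lmax\leq\lup_k$ for all $k\geq0$;
\item[(iii)] $f^{(k)}\to f$, $\llo_k\to\lmax$ and $\lup_k\to\lmax$ as $k\to\infty$.
\end{itemize}
\end{theorem}

Set $y^{(0)}=(f^{(0)})^p$ and $y^{(k+1)}=\F y^{(k)}$. By homogeneity and induction, $y^{(k)}$ is a positive multiple of $(f^{(k)})^p$. Therefore
\begin{equation}\label{eq:dict}
 f^{(k)}=\frac{(y^{(k)})^{1/p}}{\|(y^{(k)})^{1/p}\|}\quad(k\geq1),\qquad
 \Big(\frac{\llo_k}{\lmax}\Big)^{q}=\min_i\frac{y_i^{(k+1)}}{y_i^{(k)}},\qquad
 \Big(\frac{\lup_k}{\lmax}\Big)^{q}=\max_i\frac{y_i^{(k+1)}}{y_i^{(k)}}.
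\end{equation}

\begin{proof}[Proof of (i) in Theorem~\ref{thm:main}]
If $a\,y^{(k)}\leq y^{(k+1)}\leq b\,y^{(k)}$ with $a,b>0$, then applying $\F$ gives $a\,y^{(k+1)}\leq y^{(k+2)}\leq b\,y^{(k+1)}$. Now use \eqref{eq:dict}.
\end{proof}

\begin{proof}[Proof of (ii) and (iii) in Theorem~\ref{thm:main}]
Define
\[
 m_k=\min_i\frac{y_i^{(k)}}{v_i},\qquad M_k=\max_i\frac{y_i^{(k)}}{v_i},\qquad
 \delta=\min_{i,j}\frac{\big(\F^d(v_je_j)\big)_i}{v_i}.
\]
By Lemma~\ref{lem:F}(ii), $\delta>0$. Applying $\F$ to $m_kv\leq y^{(k)}\leq M_kv$ gives $0<m_k\leq m_{k+1}\leq M_{k+1}\leq M_k$. If $j$ is a vertex where $M_k$ is attained, then
\[
 y^{(k)}\geq m_kv+(M_k-m_k)\,v_je_j .
\]
We apply $\F^d$ and use Lemma~\ref{lem:F}(i):
\[
 y^{(k+d)}\geq m_kv+(M_k-m_k)\,\F^d(v_je_j)\geq\big(m_k+\delta(M_k-m_k)\big)v .
\]
Since $M_{k+d}\leq M_k$, it follows that
\begin{equation}\label{eq:contract}
 M_{k+d}-m_{k+d}\leq(1-\delta)(M_k-m_k).
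\end{equation}
Hence the monotone sequences $m_k$ and $M_k$ have a common limit $c>0$, and $y^{(k)}\to cv$. By \eqref{eq:dict}, this proves (iii). Assertion (ii) follows from (i) and (iii).
\end{proof}

\section{Applications}\label{sec:app}
In this section, we record two consequences of the proof. The first gives the linear convergence asked for in \cite[section~6]{GQ}, with an estimate that holds from the first step. Note that $\delta$ depends only on $G$ and $p$. Also $\delta\leq1/n$, because $v=\F^d(\sum_jv_je_j)\geq n\delta v$.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:main}, put
\[
 \varepsilon_k=(1-\delta)^{\lfloor k/d\rfloor}\bigg[\bigg(\frac{\max_if_i^{(0)}/f_i}{\min_if_i^{(0)}/f_i}\bigg)^{p}-1\bigg].
\]
Then, for all $k\geq1$,
\[
 \|f^{(k)}-f\|\leq\frac{\varepsilon_k}{p},\qquad \lup_k-\llo_k\leq\frac{2\lmax\,\varepsilon_k}{q}.
\]
\end{corollary}
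\begin{proof}
By \eqref{eq:contract} and the monotonicity of $m_k$ and $M_k$, we have $M_k/m_k\leq1+\varepsilon_k$. Both $y^{(k)}$ and $y^{(k+1)}$ lie between $m_kv$ and $M_kv$, and $\|(y^{(k)})^{1/p}\|$ lies between $m_k^{1/p}$ and $M_k^{1/p}$. So \eqref{eq:dict} shows that the numbers $(f_i^{(k)}/f_i)^p$, $(\llo_k/\lmax)^q$ and $(\lup_k/\lmax)^q$ all lie in $[(1+\varepsilon_k)^{-1},1+\varepsilon_k]$. It remains to use $1-r\varepsilon\leq(1+\varepsilon)^{-r}$ and $(1+\varepsilon)^r\leq1+r\varepsilon$, valid for $\varepsilon\geq0$ and $0<r<1$, with $r=1/p$ and $r=1/q$.
\end{proof}

\begin{remark}\label{rem:delta}
The constant $\delta$ can be bounded from the data of the graph. Let
\[
 \Lambda=\max_i\frac{2^{p-1}\sum_{j\sim i}w_{ij}+\kappa_i}{\mu_i},\qquad
 \gamma=\min_{i\in V}\min_{j\sim i}\Big(\frac{w_{ij}}{\Lambda\mu_i}\Big)^{q}.
\]
Theorem~\ref{thm:main}(ii) with $k=0$ and constant $f^{(0)}$ gives $\lmax\leq\Lambda$. By \eqref{eq:F}, $(\F y)_i\geq\gamma\max\{y_i,y_j\}$ whenever $i\sim j$, and so $(\F^dy)_i\geq\gamma^dy_j$ for all $i,j$. Taking $y=v_je_j$ and then $y=v$, we get $(\F^d(v_je_j))_i\geq\gamma^dv_j\geq\gamma^{2d}v_i$. Thus $\delta\geq\gamma^{2d}$.
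\end{remark}

The second consequence is the Perron--Frobenius type theorem of \cite{GLZ}, in the form used in \cite[Theorem~4.1 and Lemma~4.2]{GQ}.

\begin{corollary}\label{cor:pf}
Let $G$ be connected with $n\geq2$ and $\kappa\geq0$, and let $(\lambda,g)$ be an eigenpair of $\Delta_p$, where $p>1$. If $g\geq0$, or $g\leq0$, or $\lambda=\lmax$, then $\lambda=\lmax$ and $g$ is a multiple of the positive function $f$.
\end{corollary}
\begin{proof}
Suppose $g\geq0$; the case $g\leq0$ follows by changing sign. Then $\F^d(g^p)$ is a multiple of $g^p$, so $g>0$ by Lemma~\ref{lem:F}(ii). Starting from $f^{(0)}=g$, we have $f^{(k)}=g/\|g\|$ and $\llo_k=\lambda$ for all $k\geq1$. Theorem~\ref{thm:main}(iii) gives $g=\|g\|f$ and $\lambda=\lmax$.

Suppose $\lambda=\lmax$. Then $\lmax=\mathcal{R}_p(g)\leq\mathcal{R}_p(|g|)\leq\lmax$. So $|g|$ is an eigenfunction, and by the first case it is a positive multiple of $f$. Equality of the two quotients forces $|g_i+g_j|=|g_i|+|g_j|$ on every edge. Since $G$ is connected, $g$ has constant sign.
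\end{proof}

\section{Further remarks}\label{sec:remark}
Once a nonzero fixed point of $\F$ in $\Pn$ is known to exist, the convergence proof uses only the properties in Lemma~\ref{lem:F}. The signature $\sigma\equiv-1$ is essential for them: it makes every edge contribute a sum $f_i+f_j$, so that \eqref{eq:F} is built from two layers of Minkowski's inequality. We make no claim about general signatures.

The bound in Remark~\ref{rem:delta} is exponentially small in the diameter, and it follows only a single path between two vertices. We have not tried to optimize it, which leaves the following question.

\begin{question}
Fix $p>1$ and let $w\equiv1$, $\mu\equiv1$ and $\kappa\equiv0$. What is the best lower bound for $\delta$ in terms of the diameter and the maximum degree of $G$?
\end{question}

\end{document}
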